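\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,tabularx}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\L{\mathcal{L}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tmin}{\tau_{\min}}
\newcommand{\tmax}{\tau_{\max}}

\title{Online Distributed Data Selection: The Optimal Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data arrive at many devices at once, each device must decide what to keep without knowing what the others have seen. We determine how much value this costs, for a monotone submodular objective and $M$ uncoordinated streams. Werner, Angelopoulos, Bates and Jordan showed that thresholding each stream secures a fraction of the optimum that equals $1/(2M)$ under the best choice of thresholds. We raise this to $1/(1+\sqrt M)$ by adding a simple central filter, and we find the exact factor for every range of thresholds. Under a prescribed budget $k$, we obtain $(1-\epsilon)/(1+\sqrt M)$ while storing $O(k/\epsilon)$ points per stream. We then show that $1/(1+\sqrt M)$ is optimal for \emph{every} $M$: for large budgets, beating it by a fixed margin requires storing a constant fraction of a stream. Our online guarantee also improves on the order $1/\min(M,\sqrt k)$ known for \emph{offline} agents. Finally, we show that the optimal offline factor for large budgets is $1/(\sqrt{M/2}+O(1))$, so the price of selecting online tends to $\sqrt2$ as $M$ grows.
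\end{abstract}

\section{Introduction}\label{sec:intro}

A collection of sensors or edge devices can observe far more data than it can store, transmit or label. Each device therefore keeps a small part of its stream, and a central agent assembles a dataset from these parts. Two kinds of information are missing when a device discards a point: what it will see later, and what the other devices see. In this paper we compute the worst-case cost of missing both.

We first recall the setting of Werner, Angelopoulos, Bates and Jordan \cite{werner}. There are $M$ agents with streams $\D^1,\dots,\D^M$, and a nonnegative, monotone, submodular value function $f$ on the subsets of $\D=\bigcup_j\D^j$. The contents and order of the streams are arbitrary. The benchmark is
\[
 \opt_k\triangleq\max_{S\subseteq\D:\,|S|\le k}f(S).
\]
In \emph{dynamic marginal gain thresholding} (\texttt{DMGT}), an agent keeps its $t$-th point if doing so raises the value of its own selected set by more than a threshold $\tau_t$. Thresholds may depend on the data in any way. Let $\L$ be the \emph{pool} of all points that the agents keep, and let $\tmin$ and $\tmax$ be the smallest and largest thresholds used. Up to a nonnegative remainder term, the main theorem of \cite{werner} is
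\begin{equation}\label{eq:old}
 f(\L)\ \ge\ \frac{\tmin}{M(\tmin+\tmax)}\,\opt_{|\L|}.
\end{equation}

We leave the agents unchanged and add one step at the center, which starts from the largest of the agents' sets and extends it greedily within the pool. We call this \emph{seeded filtering}. With an explicit stopping rule, it returns a set $\C\subseteq\L$ such that
\begin{equation}\label{eq:new}
 f(\C)\ \ge\ \frac{\tmin}{\tmin+\sqrt M\,\tmax}\,\opt_{|\C|}.
\end{equation}
For uniform thresholds, the factor improves from $1/(2M)$ to $1/(1+\sqrt M)$.

\paragraph{Budgeted Setting.} In \eqref{eq:old} and \eqref{eq:new}, the size of the output is known only after the fact. To compare arbitrary algorithms, one must fix a budget $k$ in advance. Seeded filtering attains the same factor $1/(1+\sqrt M)$ in that setting, up to $1-\epsilon$, and we prove that no uncoordinated online algorithm with small memory does better as $k$ grows. Table~\ref{tab:results} summarizes the results.

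\begin{table}[t]
\caption{Approximation factors for $M$ uncoordinated agents and arbitrarily distributed data. Here $\kappa=\tmax/\tmin$, $m=\min(M,k)$, and $\rho$ is defined in \eqref{eq:rho}.}
\label{tab:results}
\renewcommand{\arraystretch}{1.6}
\begin{tabularx}{\textwidth}{|>{\centering\arraybackslash}X|>{\centering\arraybackslash}X|>{\centering\arraybackslash}X|>{\centering\arraybackslash}X|}
\hline
\textbf{Setting}&\textbf{Earlier Work}&\textbf{Our Guarantee}&\textbf{Our Upper Limit}\\
\hline
Online, any thresholds, same-sized optimum&$\frac1{M(1+\kappa)}$ \cite{werner}&$\rho\ge\frac1{1+\kappa\sqrt M}$&$\rho$, for every filter\\
\hline
Online, budget $k$&$\frac12$ is optimal for $M=1$ \cite{sieve,fnsz}&$\frac{1-\epsilon}{\min(1+\sqrt M,\,2+\sqrt k)}$&$\frac1{1+\sqrt M}$, as $k/M\to\infty$\\
\hline
Offline, budget $k$&$\Omega\big(\frac1{\min(M,\sqrt k)}\big)$ \cite{barbosa}, at most $O\big(\frac{\log k}{\sqrt k}\big)$ for large $M$ \cite{indyk}&$\frac1{2+\sqrt{m/2}}$&$\frac1{1/4+\sqrt{m/2}}$, if $m$ divides $k$\\
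\hline
\end{tabularx}
\end{table}

\subsection{Related work}\label{sec:related}

With all the data in memory, the greedy algorithm is a $(1-1/e)$-approximation \cite{nwf}. On a single stream, Sieve-Streaming \cite{sieve} achieves $1/2-\epsilon$ by trying a geometric grid of thresholds, and \cite{kazemi} reduced its memory to $O(k/\epsilon)$. Our budgeted agents run this algorithm. Following a bound of $2-\sqrt2$ in \cite{huang}, Feldman, Norouzi-Fard, Svensson and Zenklusen \cite{fnsz} proved that $1/2$ is optimal for one stream. The optimal single-stream factors for matroid and knapsack constraints were recently obtained in \cite{hmm}. The factor $1/2-\epsilon$ extends to several streams when the agents have access to a shared solution \cite{kazemi}. Our agents, like those of \cite{werner}, receive no messages. For that model, \cite{werner} proves \eqref{eq:old} and also analyzes a central threshold filter. The factor it obtains for an output of size $k$ is at most $1/(4\min(M,k))$, and it decreases further when the selected sets differ in size.

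The offline version of the problem concerns \emph{composable core-sets} \cite{indyk}. Mirzasoleiman, Karbasi, Sarkar and Krause \cite{greedi} introduced a two-round greedy algorithm with a guarantee of order $1/\min(M,k)$. Barbosa, Ene, Nguyen and Ward \cite{barbosa} improved this to order $1/\min(M,\sqrt k)$, which is the best guarantee we know of for arbitrary partitions. Indyk, Mahabadi, Mahdian and Mirrokni \cite{indyk} showed that small core-sets cannot beat $O(\log k/\sqrt k)$ when the number of agents is unrestricted, and Assadi and Khanna \cite{ak} proved hardness polynomial in $k$ for arbitrary messages. These results settle the dependence on $k$ up to a logarithm, but not the dependence on $M$. Constant factors are possible if the data are partitioned at random \cite{barbosa,mz}, which we do not assume.

We build on several ideas from these papers. Greedily completing points chosen by one machine appears in the PseudoGreedy algorithm of \cite{mz} for random partitions. Balancing the value of one agent's set against the size of the pool underlies the $\sqrt k$ bound of \cite{barbosa}. Hard instances in which an agent cannot tell shared value from private value are used in \cite{indyk,ak}. Hiding one optimal point in each of a sequence of increasingly valuable blocks is due to \cite{fnsz}, and hard instances with linearly decreasing gains appear in \cite{huang,fnsz}. The new ingredient in our impossibility proof is a geometric construction that combines these mechanisms without loss.

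\subsection{Our contribution}\label{sec:contribution}
\begin{enumerate}
\item For every schedule of positive thresholds, we improve the factor in \eqref{eq:old} from order $1/M$ to order $1/\sqrt M$ (Theorem~\ref{thm:thresholds}). For each $M$ and each value of $\tmax/\tmin$, no filter has a better guarantee (Proposition~\ref{prop:tight}).
\item We show that the optimal factor for budgeted online selection from $M$ uncoordinated streams is exactly $1/(1+\sqrt M)$ in the limit of large budgets (Theorems~\ref{thm:budget} and~\ref{thm:lower}). The algorithm is deterministic and efficient. The impossibility result allows randomization and unlimited computation.
\item We show that the optimal factor is $\Theta(1/\sqrt{\min(M,k)})$ for all $M$ and $k$, both online and offline. We find the leading offline constant when $\min(M,k)$ divides $k$, and thereby separate the two settings (Theorem~\ref{thm:offline}).
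\end{enumerate}

\section{Theory and Methods}\label{sec:methods}

\subsection{Submodularity}

We treat distinct arrivals as distinct points, so the streams are disjoint. We write $y_+=\max(y,0)$.

\begin{definition}[Marginal gain]
The \emph{gain} of a point $x$ on a set $S$ is $f(x\mid S)\triangleq f(S\cup\{x\})-f(S)$.
\end{definition}

\begin{definition}[Value function]
A \emph{value function} is a map $f:2^{\D}\to\R_{\ge0}$ that is monotone and submodular. That is, $f(x\mid S)\ge f(x\mid T)\ge0$ whenever $S\subseteq T$ and $x\notin T$.
\end{definition}

We will repeatedly use the standard consequence that, for all $S,T\subseteq\D$,
\begin{equation}\label{eq:basic}
 f(T)\ \le\ f(S)+\sum_{x\in T\setminus S}f(x\mid S).
\end{equation}

\subsection{Distributed DMGT with Seeded Filtering}\label{sec:seeded}

The pool can be worth only about $1/M$ of the same-sized optimum, because the agents may all select nearly the same information. In that case, however, a single agent's set carries most of the pool's value at a fraction of its size. Our filter moves from the largest single set toward the whole pool, one point at a time.

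\begin{definition}[Seeded sequence]\label{def:seeded}
Let $\L^j\subseteq\D^j$ for $j\in[M]$, let $\L=\bigcup_j\L^j$, and let $s=\max_j|\L^j|$. The \emph{seeded sequence} $P_s\subseteq P_{s+1}\subseteq\cdots$ starts with a set $P_s\in\{\L^1,\dots,\L^M\}$ of size $s$. For $s\le i<|\L|$, the set $P_{i+1}$ adds to $P_i$ a point of $\L\setminus P_i$ with the largest gain on $P_i$. For $i\ge|\L|$ we set $P_i=\L$.
\end{definition}

For thresholds in $[\tmin,\tmax]$ with $\tmin>0$, put
\begin{equation}\label{eq:rho}
 \kappa\triangleq\frac{\tmax}{\tmin},\qquad
 \rho\triangleq\frac{2}{\kappa+1+\sqrt{(\kappa-1)^2+4\kappa M}}.
\end{equation}

\begin{algorithm}[ht]
\caption{\texttt{Seeded DMGT}}\label{alg:seeded}
\textbf{Input} Streams $\{\D^j\}_{j\in[M]}$; value function $f$; any rules for setting positive thresholds
\begin{algorithmic}[1]
\For{each agent $j$, independently}
 \State $\L^j\gets\emptyset$
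 \For{each arriving point $x\in\D^j$, with threshold $\tau_x$}
  \If{$f(x\mid\L^j)>\tau_x$} $\L^j\gets\L^j\cup\{x\}$
  \EndIf
 \EndFor
 \State Send $\L^j$ and the smallest and largest thresholds used to the central agent.
\EndFor
\State Compute $\rho$ and the seeded sequence of $\L^1,\dots,\L^M$.
\State \Return the first set $\C$ in the sequence with $f(\C)\ge\rho\,\big(f(\L)+\tmax|\C|\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Near optimality of \texttt{Seeded DMGT}]\label{thm:thresholds}
For any streams, value function and positive thresholds, Algorithm~\ref{alg:seeded} returns a set $\C$ with $s\le|\C|\le\lceil\sqrt M\,s\rceil$. For every $O\subseteq\D$ with $|O|\le|\C|$,
\begin{equation}\label{eq:thm1}
 f(\C)\ \ge\ \rho\,f(O)+\rho\,\tmax\,|O\cap\L|.
\end{equation}
Moreover $\rho\ge1/(1+\kappa\sqrt M)$, with equality when $\kappa=1$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:thresholds}.\end{proof}

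Theorem~1 of \cite{werner} has the form \eqref{eq:thm1}, with $\L$ in place of $\C$ and $1/(M(1+\kappa))$ in place of $\rho$. The two statements coincide for $M=1$, and our factor is strictly larger for every $M\ge2$. The agents' decisions remain irrevocable, and the center uses only the pool. The filter can be run whenever a dataset is wanted, since the theorem applies to any prefixes of the streams.

The next result shows that some filter is necessary, and that none improves on ours.

\begin{prop}[Tightness for thresholding]\label{prop:tight}
Fix $M\ge1$, $\kappa\ge1$ and $\delta>0$. For each of the following statements, there are streams, a value function and thresholds with $\tmax/\tmin=\kappa$ for which the pool is nonempty and the statement holds.
\begin{enumerate}
\item[(a)] $f(\L)\le\frac{1+\delta}{1+\kappa M}\opt_{|\L|}$.
\item[(b)] $f(\C)\le(1+\delta)\rho\,\opt_{|\C|}$ for every $\C\subseteq\L$.
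\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{pf:tight}.\end{proof}

\subsection{Seeded Filtering with a Budget}\label{sec:budget}

Suppose now that the output may contain at most $k$ points. The right threshold turns out to be $\opt_k/(2k)$ for every $M$, just as for one stream. No agent knows this number, so each agent tries the relevant thresholds of a common grid, as in \cite{sieve,kazemi}. The center then combines the sets that were built with the same threshold.

\begin{algorithm}[ht]
\caption{\texttt{Budgeted Seeded DMGT}}\label{alg:budget}
\textbf{Input} Streams $\{\D^j\}_{j\in[M]}$; value function $f$; budget $k$; grid $\Gamma=\{(1+\epsilon)^i:i\in\mathbb Z\}$
\begin{algorithmic}[1]
\For{each agent $j$, independently}
 \State $\Lambda\gets0$, and $\L^j_\tau\gets\emptyset$ for all $\tau\in\Gamma$ \Comment{empty sets are not stored}
 \For{each arriving point $x\in\D^j$}
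  \State $\Lambda\gets\max(\Lambda,f(\{x\}))$
  \For{$\tau\in\Gamma$ with $\Lambda/(2k)\le\tau<\Lambda$}
   \If{$|\L^j_\tau|<k$ and $f(x\mid\L^j_\tau)>\tau$} $\L^j_\tau\gets\L^j_\tau\cup\{x\}$
   \EndIf
  \EndFor
  \State $\Lambda\gets\max(\Lambda,\max_\tau f(\L^j_\tau))$; empty every $\L^j_\tau$ with $\tau<\Lambda/(2k)$.
 \EndFor
 \State Send the nonempty sets $\L^j_\tau$ to the central agent.
\EndFor
\State For each $\tau$, let $\C_\tau$ be the set $P_k$ in the seeded sequence of $\L^1_\tau,\dots,\L^M_\tau$.
\State \Return the set $\C$ of largest value among the $\C_\tau$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Near optimality of \texttt{Budgeted Seeded DMGT}]\label{thm:budget}
Let $\epsilon\in(0,1)$. For any streams and value function, Algorithm~\ref{alg:budget} returns a set $\C$ of at most $k$ points with
\[
 f(\C)\ \ge\ \frac{1-\epsilon}{\min\big(1+\sqrt M,\ 2+\sqrt k\big)}\,\opt_k.
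\]
Each agent holds at most $4k/\epsilon$ points between arrivals and makes $O(\epsilon^{-1}\log(2k))$ evaluations of $f$ per arrival.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:budget}.\end{proof}

When $M\le\sqrt k$, this improves the offline guarantee of \cite{barbosa} by a factor of order $\sqrt M$, although our agents read their data only once.

\subsection{Limits of Uncoordinated Selection}\label{sec:lower}

We now show that the factor $1/(1+\sqrt M)$ cannot be improved by any other method of selection.

\begin{definition}[Uncoordinated algorithm]\label{def:model}
In an \emph{uncoordinated online algorithm with memory $\mu$}, all parties know $M$, $k$ and the stream lengths, and share random bits. Each agent reads its stream once and receives no messages. It learns about $f$ only by evaluating it on sets of points that have already arrived in its own stream, including discarded ones. Between arrivals and at the end, it holds at most $\mu$ points, counting any it has already forwarded. A discarded point can never be held again. Computation and all other storage are unlimited. Finally, the central agent is told $f$ and returns at most $k$ of the held points.

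An \emph{uncoordinated offline algorithm} is defined in the same way, except that each agent sees its whole stream before choosing its $\mu$ points.
\end{definition}

Algorithm~\ref{alg:budget} is an uncoordinated online algorithm with $\mu\le4k/\epsilon$, whatever the length of the streams.

\begin{theorem}[Optimality of $1/(1+\sqrt M)$]\label{thm:lower}
For every $\epsilon>0$ there is a constant $K$ with the following property. Let $M\ge1$, $k\ge KM$ and $n\ge k$. For every uncoordinated online algorithm with memory $\mu$, there is an instance with $M$ streams of length $n$ and $\opt_k>0$ on which the output $\C$ satisfies
\[
 \E f(\C)\ \le\ \left(\frac{1+\epsilon}{1+\sqrt M}+\frac{K\mu}{n}\right)\opt_k.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:lower}.\end{proof}

The proof uses the symmetry of an isosceles right triangle. The value of a set is the area that it fills. Most points add a horizontal layer to an agent's triangle, while a few hidden points fill a vertical strip at its tall end. A layer and a strip of the same thickness leave congruent triangles unfilled, so the agent cannot tell them apart. However, most of the triangle is shared by all the agents. Layers are spent largely on this shared part, whereas the strips lie entirely in the agent's private part.

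For $M=1$ this gives a short proof of the barrier of $1/2$ from \cite{fnsz} in our model. Appendix~\ref{apx:bits} extends the theorem to agents that store arbitrary encodings of their points.

\subsection{Comparison with Offline Selection}\label{sec:offline}

A theme of \cite{werner} is that online agents can match the guarantees of offline agents. For the optimal factors, this holds for the order of growth and fails for the leading constant.

Consider the following offline algorithm. Each agent sends the first $k$ points that the greedy algorithm chooses from its data, as in \cite{greedi}. For every prefix of every agent's list, including the empty prefix, the center extends that prefix greedily to $k$ points within the pool. It returns the best of these sets.

\begin{theorem}[Offline selection]\label{thm:offline}
Let $m=\min(M,k)$.
\begin{enumerate}
\item[(a)] The algorithm above returns a set of value at least $\opt_k/(2+\sqrt{m/2})$.
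\item[(b)] Let $n\ge k$ and $\phi=\frac mk\lfloor\frac km\rfloor\in[\frac12,1]$. For every uncoordinated offline algorithm with memory $\mu$, there is an instance with $M$ streams of length $n$ and $\opt_k>0$ on which
\[
 \E f(\C)\ \le\ \left(\frac1{\phi/4+\sqrt{\phi m/2}}+\frac{2\mu}n\right)\opt_k.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:offline}.\end{proof}

We draw two conclusions for streams that are long compared with the memory.
\begin{enumerate}
\item The first term in (b) is at most $2/\sqrt m$. Together with Theorem~\ref{thm:budget}, this shows that the optimal factor is $\Theta(1/\sqrt{\min(M,k)})$ for all $M$ and $k$, both online and offline. We do not determine the exact online constant when $k/M$ stays bounded.
\item As $k/M\to\infty$ we have $\phi\to1$. The reciprocal of the optimal offline factor then lies between $\sqrt{M/2}+1/4$ and $\sqrt{M/2}+2$, while online it equals $1+\sqrt M$. Offline agents are thus strictly stronger for every $M\ge12$, and their advantage tends to $\sqrt2$.
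\end{enumerate}

\subsection{Examples of Threshold Schedules}\label{sec:examples}

\paragraph{Uniform.} With one common threshold, Theorem~\ref{thm:thresholds} gives $1/(1+\sqrt M)$ regardless of the threshold's value. For three agents, the number used in the experiments of \cite{werner}, the guarantee rises from $1/6$ to about $0.366$. For a hundred agents it rises from $1/200$ to $1/11$.

\paragraph{Marginal Cost.} If each threshold is the cost of selecting the current point, then $\kappa$ is the ratio of the highest cost to the lowest. By \eqref{eq:rho}, $1/\rho\le\kappa+\sqrt{\kappa M}$. For $M\ge\kappa$, the loss is therefore of order $\sqrt{\kappa M}$, compared with $\kappa M$ in \eqref{eq:old}. For $M=3$ and $\kappa=2$, the guarantee rises from $1/9$ to $1/4$.

\paragraph{Lower Central Threshold.} Seeded filtering needs access to the pool. If the center must also decide irrevocably, it can run \texttt{DMGT} on the agents' selections as they arrive. This is the algorithm \texttt{Distributed DMGT w/ Filtering} of \cite{werner}. It too achieves order $1/\sqrt M$, provided that the central threshold is set suitably below those of the agents.

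\begin{prop}[Fully online filtering]\label{prop:online}
Suppose that the agents' thresholds lie in a known interval $[\tmin,\tmax]$ with $\tmin>0$. Let the center run \texttt{DMGT} on the points of $\L$, in any order, with the uniform threshold $\sigma=\tmin/(1+\sqrt{M/\kappa})$. Then its selected set $\C$ satisfies
\[
 f(\C)\ \ge\ \frac{\opt_{|\C|}}{1+\kappa+2\sqrt{\kappa M}}.
\]
\end{prop}
\begin{proof}See Appendix~\ref{pf:online}.\end{proof}

For $\kappa=1$ the factor is $1/(2+2\sqrt M)$. By comparison, Theorem~2 of \cite{werner} gives at most $1/(4M)$ once $|\C|\ge M$.

\appendix
\section{Proofs}\label{apx:proofs}

We begin with two lemmas. The first records the standard properties of thresholding.

\begin{lemma}\label{lem:pool}
Suppose that each agent $j$ selects $\L^j$ by \texttt{DMGT} with thresholds in $[\tmin,\tmax]$, where $\tmin>0$.
\begin{enumerate}
\item[(a)] $f(\L^j)\ge\tmin|\L^j|$ for every $j$.
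\item[(b)] Let $O,U\subseteq\D$, where $U\supseteq\L^j$ for every $j$ with $O\cap\D^j\ne\emptyset$. Then $f(O)\le f(U)+\tmax|O\setminus U|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each selected point raises the value of $\L^j$ by more than $\tmin$, and $f(\emptyset)\ge0$. This gives (a). For (b), a point $x\in(O\setminus U)\cap\D^j$ was rejected by agent $j$, so its gain on some subset of $\L^j\subseteq U$ was at most $\tmax$. Hence $f(x\mid U)\le\tmax$, and \eqref{eq:basic} gives the claim.
\end{proof}

\begin{lemma}\label{lem:seeded}
If $M\ge2$ and $s\ge1$, then for every integer $i\in[s,Ms]$ the seeded sequence satisfies
\[
 f(P_i)\ \ge\ \frac{Ms-i}{(M-1)s}\,f(P_s)+\frac{i-s}{(M-1)s}\,f(\L).
\]
\end{lemma}
\begin{proof}
The increments $f(P_{i+1})-f(P_i)$ are nonnegative. They are nonincreasing by submodularity and the greedy choice, and they vanish once $P_i=\L$. So $i\mapsto f(P_i)$ is concave on the integers $i\ge s$. Since $|\L|\le Ms$, we have $P_{Ms}=\L$. The claim says that this concave function lies above its chord on $[s,Ms]$.
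\end{proof}

\subsection{Proof of Theorem \ref{thm:thresholds}}\label{pf:thresholds}
\begin{proof}
Let $\gamma$ be the unique positive solution of $\kappa\gamma^2-(\kappa-1)\gamma=M$. The left side equals $1$ at $\gamma=1$ and equals $M+(\kappa-1)(M-\sqrt M)$ at $\gamma=\sqrt M$. Hence $1\le\gamma\le\sqrt M$. The quadratic formula and the identity $(\gamma-1)(1+\kappa\gamma)=M-1$ give
\begin{equation}\label{eq:gamma}
 \rho=\frac1{1+\kappa\gamma},\qquad \gamma-1=\rho\,(M-1).
\end{equation}
In particular $\rho\ge1/(1+\kappa\sqrt M)$. Equality holds for $\kappa=1$, since then $\gamma=\sqrt M$.

We next show that some $P_i$ with $i\le\lceil\gamma s\rceil$ passes the stopping test. If $s=0$, then $P_s=\L=\emptyset$ passes. If $M=1$, then $P_s=\L$ and $\rho=1/(1+\kappa)$, so $P_s$ passes by Lemma~\ref{lem:pool}(a). Otherwise, consider the affine function
\[
 \psi(y)=\frac{Ms-y}{(M-1)s}\,\tmin s+\frac{y-s}{(M-1)s}\,f(\L)-\rho\,\big(f(\L)+\tmax y\big).
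\]
By \eqref{eq:gamma}, the two fractions equal $1-\rho$ and $\rho$ at $y=\gamma s$. Thus
\[
 \psi(\gamma s)=\tmin s\,(1-\rho-\rho\kappa\gamma)=0.
\]
Since $\psi$ is affine, $\psi(i)\ge0$ for at least one $i\in\{\lfloor\gamma s\rfloor,\lceil\gamma s\rceil\}$. Both integers lie in $[s,Ms]$. Lemma~\ref{lem:seeded} and $f(P_s)\ge\tmin s$ now give
\[
 f(P_i)\ \ge\ \rho\,\big(f(\L)+\tmax i\big)\ \ge\ \rho\,\big(f(\L)+\tmax|P_i|\big).
\]
So $\C$ exists and $s\le|\C|\le\lceil\sqrt M s\rceil$.

Finally, for $|O|\le|\C|$,
\begin{align*}
 f(O)+\tmax|O\cap\L|
 &\le f(\L)+\tmax|O| &&\text{Lemma~\ref{lem:pool}(b) with $U=\L$}\\
 &\le f(\C)/\rho &&\text{stopping test.}\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition \ref{prop:tight}}\label{pf:tight}
\begin{proof}
Fix $\sigma\in[0,1)$ and an integer $s\ge M/\rho$. Each point will be a set of weighted items, and $f$ is the total weight covered. There are shared items $u_1,\dots,u_s$, each of weight $(1+\delta)(1-\sigma)$. For each agent $j$ there are private items $v_{j,1},\dots,v_{j,s}$, each of weight $(1+\delta)\sigma$.

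Agent $j$ first receives the $s$ points $\{u_i,v_{j,i}\}$, at threshold $1$. Each has gain $1+\delta$ and is selected. It then receives $s$ more points, at threshold $\kappa$. Each of these covers all the items $u_i$ and $v_{j,i}$, $i\in[s]$, together with a fresh item of weight $\kappa$. Each has gain exactly $\kappa$ and is rejected. Thus $|\L|=Ms$.

A set $\C\subseteq\L$ of size $k$ has
\begin{equation}\label{eq:tight1}
 f(\C)\le(1+\delta)\big((1-\sigma)s+\sigma k\big).
\end{equation}
If $M\le k\le Ms$, choosing $k$ rejected points, with at least one from each stream, shows that
\begin{equation}\label{eq:tight2}
 \opt_k\ge\big(1+\sigma(M-1)\big)s+\kappa k.
\end{equation}
Taking $\sigma=0$ and $k=Ms$ proves (a).

For (b), take $\sigma=\kappa\rho$, which is less than $1$ by \eqref{eq:gamma}. Again by \eqref{eq:gamma},
\[
 1+\sigma(M-1)=1+\kappa(\gamma-1)=1/\rho-\kappa=(1-\sigma)/\rho.
\]
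The right side of \eqref{eq:tight2} therefore equals $((1-\sigma)s+\sigma k)/\rho$, and \eqref{eq:tight1} gives (b) for $k\ge M$. If $1\le k<M$, then $f(\C)\le(1+\delta)M$, while a single rejected point is worth at least $s\ge M/\rho$. If $k=0$, both sides are zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:budget}}\label{pf:budget}
\begin{proof}
\emph{Resources.} Between arrivals, every nonempty set $\L^j_\tau$ has $\tau\ge\Lambda/(2k)$ and $\tau|\L^j_\tau|\le f(\L^j_\tau)\le\Lambda$. The number of points held is thus at most $\sum_{i\ge0}2k(1+\epsilon)^{-i}\le4k/\epsilon$. The interval $[\Lambda/(2k),\Lambda)$ contains $O(\epsilon^{-1}\log(2k))$ grid values, which bounds the number of evaluations.

\emph{Choice of threshold.} We may assume that $\opt_k>0$. Let $\tau\in\Gamma$ satisfy
\[
 \tfrac12\opt_k\le k\tau<\tfrac{1+\epsilon}2\opt_k,\qquad\text{and put}\qquad V=\tfrac{1-\epsilon}2\opt_k.
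\]
Every agent has $\Lambda\le\opt_k$ at all times, because $\Lambda$ is zero or the value of a set of at most $k$ points. So $\L^j_\tau$ is never emptied. The threshold $\tau$ is skipped at an arrival $x$ only if $\tau\ge\Lambda\ge f(\{x\})\ge f(x\mid\L^j_\tau)$, and then \texttt{DMGT} would reject $x$ as well. Hence $\L^j\triangleq\L^j_\tau$ is the output of \texttt{DMGT} with uniform threshold $\tau$, stopped upon reaching $k$ points.

Define $\L$, $s$ and $P_i$ from these sets as in Definition~\ref{def:seeded}, and let $A=f(P_k)\le f(\C)$. It suffices to show that
\begin{equation}\label{eq:goal}
 A\ge\frac{2V}{1+\sqrt M}\qquad\text{and}\qquad A\ge\frac{2V}{2+\sqrt k}.
\end{equation}
Both hold if $A\ge V$, so assume that $A<V$. With $\beta\triangleq Vs/k$, we have $A\ge f(P_s)\ge\tau s\ge\beta$. Therefore $s<k$, no agent was stopped, and Lemma~\ref{lem:pool} applies.

Let $O$ attain $\opt_k$, and let $U$ be the union of the sets $\L^j$ over the at most $k$ agents whose streams meet $O$. Then $|U|\le ks$, and Lemma~\ref{lem:pool}(b) gives
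\[
 f(\L)\ge f(U)\ge\opt_k-k\tau\ge V.
\]
Since $A<V$, it follows that $P_k\ne\L$. Hence $s<k<|\L|\le Ms$, and in particular $M\ge2$ and $s\ge1$.

\emph{The bound in $M$.} By Lemma~\ref{lem:seeded} and the inequality of arithmetic and geometric means,
\[
 A\ \ge\ \frac{Ms-k}{(M-1)s}\cdot\frac{Vs}k+\frac{k-s}{(M-1)s}\,V
 \ =\ \frac V{M-1}\left(\frac{Ms}k+\frac ks-2\right)
 \ \ge\ \frac{2V(\sqrt M-1)}{M-1}
 \ =\ \frac{2V}{1+\sqrt M}.
\]

\emph{The bound in $k$.} Let $\sigma=\max_{x\in\L\setminus P_k}f(x\mid P_k)$. By submodularity, each of the $k-s$ greedy steps gained at least $\sigma$, so $(k-s)\sigma\le A-\beta$. By \eqref{eq:basic}, $V-A\le f(U)-f(P_k)\le ks\sigma$. Also $V-A\le V-\beta=V(k-s)/k$. Multiplying the last two bounds gives
\[
 (V-A)^2\ \le\ Vs\,(k-s)\sigma\ \le\ k\beta\,(A-\beta)\ \le\ kA^2/4.
\]
Thus $V\le(1+\sqrt k/2)A$, which completes the proof of \eqref{eq:goal}.
\end{proof}

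\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

We describe a random instance that will also serve for Theorem~\ref{thm:offline}(b). Its parameters are positive integers $m\le M$, $q$, $r$ and $N$ with $qmr\le k$. Only agents $1,\dots,m$ receive points of positive value.

\paragraph{Widths.} Put $W=\sqrt{2k/q}$. Define $0=t_0<t_1<\dots<t_r$ and $a_i=t_i-t_{i-1}$ by the rule
\begin{equation}\label{eq:widths}
 a_i\,t_i=1,
\end{equation}
that is, $t_i=\big(t_{i-1}+\sqrt{t_{i-1}^2+4}\big)/2$. Then $t_1=1$. Squaring $t_{i-1}=t_i-1/t_i$ gives $t_i^2-t_{i-1}^2=2-1/t_i^2\ge1$, so $t_i^2\ge i$. Summing the same identity gives
\begin{equation}\label{eq:tr}
 t_r^2\ \ge\ 2r-H_r,\qquad H_r\triangleq\sum_{i=1}^r\frac1i.
\end{equation}

\paragraph{One gadget.} Let $\Omega$ be the disjoint union of a \emph{shared} interval $[0,W]$ and, for each agent $j\le m$, a \emph{private} copy of the interval $(W,W+t_r]$. Equip $\Omega$ with Lebesgue measure. The \emph{height} $h(\omega)$ of $\omega\in\Omega$ is its coordinate. The shared interval and the private interval of agent $j$ together form a copy of $[0,W+t_r]$, which we call the \emph{axis} of agent $j$.

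Each point $x$ has a \emph{load} $\ell_x:\Omega\to\R_{\ge0}$, and the value of a set $S$ of points is
\begin{equation}\label{eq:gadget}
 g(S)=\int_\Omega\min\Big(h(\omega),\ \sum_{x\in S}\ell_x(\omega)\Big)\,d\omega.
\end{equation}
For each $\omega$, the integrand is a nondecreasing concave function of a nonnegative additive set function. So $g$ is a value function, and $g(\emptyset)=0$.

For each $j\le m$ and $i\in[r]$, the gadget has a \emph{block} $B_{j,i}$ of $N$ points, whose loads vanish outside the axis of agent $j$.
\begin{itemize}
\item One point of the block, chosen uniformly and independently, is its \emph{pillar}. The pillar has load $h$ on $(W+t_{i-1},W+t_i]$ and load $0$ elsewhere.
\item The other points are \emph{layers}. Each has load $a_i$ on $[0,W+t_i]$ and load $0$ elsewhere.
\end{itemize}
The gadget may also contain one \emph{cap}, which has load $h$ on the shared interval and load $0$ elsewhere.

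\paragraph{The instance.} Take $q$ independent gadgets on disjoint sets of points, and let $f$ be the sum of their values. Agent $j\le m$ receives its points in \emph{phases} $i=r,r-1,\dots,1$, in this order. Phase $i$ consists of the blocks $B_{j,i}$ of all $q$ gadgets, in a fixed order that does not depend on the pillars. If caps are present, agent $1$ receives all $q$ of them after its last phase. Finally, all $M$ streams are padded to the required length with points of zero load. Changing the pillars only relabels points, so $\opt_k$ is not random.

\begin{lemma}[Pillars are hidden]\label{lem:hidden}
In one gadget, the restriction of $g$ to the subsets of $B_{j,r}\cup\dots\cup B_{j,i}$ does not depend on which point of $B_{j,i}$ is the pillar.
\end{lemma}
\begin{proof}
Let $S\subseteq B_{j,r}\cup\dots\cup B_{j,i+1}$ and $T\subseteq B_{j,i}$. Let $I$ be the part $[0,W+t_i]$ of the axis of agent $j$. The points of $T$ have no load outside $I$, so only the integral over $I$ can depend on $T$. On $I$, each layer in $S$ has constant load and each pillar in $S$ has none. The total load of $S$ on $I$ is therefore a constant $u\ge0$.

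We compute the unfilled area $\int_I\big(h-\sum_{x\in S\cup T}\ell_x\big)_+$, which determines the integral over $I$ in \eqref{eq:gadget}. If $T$ does not contain the pillar, this area is
\[
 \int_0^{W+t_i}\big(y-u-a_i|T|\big)_+\,dy=\tfrac12\big(W+t_i-u-a_i|T|\big)_+^2.
\]
If $T$ contains the pillar, the area is
\[
 \int_0^{W+t_{i-1}}\big(y-u-a_i(|T|-1)\big)_+\,dy=\tfrac12\big(W+t_{i-1}+a_i-u-a_i|T|\big)_+^2.
\]
The two expressions agree because $t_{i-1}+a_i=t_i$. So $g(S\cup T)$ is determined by the loads of $S$ and by $|T|$.
\end{proof}

\begin{lemma}[Value of the output]\label{lem:output}
On this instance, the output of any uncoordinated online algorithm with memory $\mu$ satisfies
\[
 \E f(\C)\ \le\ 2k+\frac{\mu}{qN}\,\opt_k,
\]
where the expectation includes the choice of pillars. If $r=1$ and there are no caps, the same holds for offline algorithms.
\end{lemma}
\begin{proof}
Fix an agent $j\le m$ and a phase $i$. Condition on the algorithm's random bits and on all pillars except the $q$ pillars of this agent and phase. By Lemma~\ref{lem:hidden}, no evaluation available to the agent up to the end of the phase depends on these $q$ pillars. The set of at most $\mu$ points that it holds at the end of the phase is therefore fixed. Each point of the phase is a pillar with probability $1/N$, and discarded points cannot be returned. Hence $\C$ contains, in expectation, at most a fraction $\mu/(qN)$ of these $q$ pillars. If $r=1$ and there are no caps, the phase contains all of the agent's points of nonzero load, so the same argument applies to an offline agent.

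Let $Q$ be the set of all pillars. Their loads have disjoint supports and $|Q|=qmr\le k$, so $\sum_{x\in Q}f(\{x\})=f(Q)\le\opt_k$. Pillars of the same phase have equal value. It follows that
\[
 \E f(\C\cap Q)\le\frac\mu{qN}\,\opt_k.
\]

Now consider $\C\setminus Q$. The shared intervals contribute at most $qW^2/2=k$ to its value. On the private intervals, a layer of phase $i$ has total load $a_it_i=1$ by \eqref{eq:widths}, and caps and padding have none. So the private intervals contribute at most $|\C|\le k$, and $f(\C\setminus Q)\le2k$. The lemma follows from $f(\C)\le f(\C\setminus Q)+f(\C\cap Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $r$, depending only on $\epsilon$, such that
\[
 \frac r{r+1}\cdot\frac{2r-H_r}{2r+2}\ \ge\ \frac1{(1+\epsilon)^2},
\]
and let $K=2r(r+1)$. Use the instance with caps and with
\[
 m=M,\qquad q=\Big\lfloor\frac k{Mr+1}\Big\rfloor,\qquad N=\Big\lfloor\frac n{q(r+1)}\Big\rfloor.
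\]
From $k\ge KM$ we get $q\ge r$. From $n\ge k\ge q(r+1)$ we get $N\ge1$, and hence $qN\ge n/(2(r+1))\ge n/K$. Before padding, each stream has at most $qrN+q\le n$ points.

Put $\theta=qMt_r^2/(2k)$. Since $k\le(q+1)M(r+1)$, inequality \eqref{eq:tr} gives
\[
 \theta\ \ge\ \frac q{q+1}\cdot\frac{2r-H_r}{2r+2}\ \ge\ \frac1{(1+\epsilon)^2}.
\]
There are $q(Mr+1)\le k$ pillars and caps, and together they fill every gadget completely. Therefore
\begin{align*}
 \opt_k&=\frac{qW^2}2+qMWt_r+\frac{qMt_r^2}2\\
 &=k+2k\sqrt{M\theta}+k\theta&&\text{$qW^2=2k$; def.\ of $\theta$}\\
 &\ge2k\sqrt\theta\,(1+\sqrt M)&&\text{$1+\theta\ge2\sqrt\theta$}\\
 &\ge2k\,(1+\sqrt M)/(1+\epsilon).
\end{align*}
Lemma~\ref{lem:output} now gives the claimed bound on average over the pillars, and hence for some fixed choice of pillars.
\end{proof}

\subsection{Proof of Theorem \ref{thm:offline}}\label{pf:offline}
\begin{proof}[Proof of (a)]
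Subtracting $f(\emptyset)$ from $f$ leaves the algorithm unchanged and only strengthens the claim, so assume that $f(\emptyset)=0$. By adding points whose gain is always zero, assume also that each agent has at least $k$ points. Let $\delta_{j,1}\ge\dots\ge\delta_{j,k}\ge0$ be the gains of the greedy choices of agent $j$. For $\tau\ge0$, define
\[
 s_j(\tau)=|\{i:\delta_{j,i}>\tau\}|,\qquad
 \Phi_j(\tau)=\sum_{i=1}^k(\delta_{j,i}-\tau)_+=\int_\tau^\infty s_j(y)\,dy.
\]
Let $G_j(\tau)$ be the prefix of length $s_j(\tau)$ of that agent's list, so that $f(G_j(\tau))=\Phi_j(\tau)+\tau s_j(\tau)$.

Fix any number $A$ strictly larger than the value of the output. The function $\sigma\mapsto k\sigma+\max_j\Phi_j(\sigma)$ is continuous and unbounded. It is less than $A$ at $\sigma=0$, because each agent's full list is a candidate output. Choose $\sigma>0$ and $j^*$ such that
\begin{equation}\label{eq:sigma}
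 \Phi_{j^*}(\sigma)=\max_j\Phi_j(\sigma)=A-k\sigma.
\end{equation}
In particular $\sigma\le A/k$. Let $S$ be the center's greedy extension of $G_{j^*}(\sigma)$, so that $f(S)<A$. Every point of the pool has gain at most $\sigma$ on $S$. Otherwise each step of the extension would have gained more than $\sigma$, giving $f(S)\ge\Phi_{j^*}(\sigma)+k\sigma=A$.

Let $O$ attain $\opt_k$, and let $J$ be the set of agents whose data meet $O$, so that $|J|\le m$. Take any $\tau\ge A/k$. Each agent's list is worth less than $A$, so $s_j(\tau)<k$. By the greedy choice, every point of $\D^j$ then has gain at most $\delta_{j,s_j(\tau)+1}\le\tau$ on $G_j(\tau)$. Two applications of \eqref{eq:basic} give
\[
 \opt_k\ \le\ f\Big(\bigcup_{j\in J}G_j(\tau)\Big)+k\tau\ \le\ A+\sigma\sum_{j\in J}s_j(\tau)+k\tau.
\]
Thus $(\opt_k-A-k\tau)_+\le\sigma\sum_{j\in J}s_j(\tau)$. Integrating over $\tau\ge A/k$, and using $\sigma\le A/k$ and \eqref{eq:sigma},
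\[
 \frac{(\opt_k-2A)_+^2}{2k}\ \le\ \sigma\sum_{j\in J}\Phi_j(\sigma)\ \le\ m\sigma(A-k\sigma)\ \le\ \frac{mA^2}{4k}.
\]
Hence $\opt_k\le(2+\sqrt{m/2})A$. Letting $A$ decrease to the value of the output proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Use the instance of Appendix~\ref{pf:lower} without caps, with $m=\min(M,k)$, $r=1$, $q=\lfloor k/m\rfloor$ and $N=\lfloor n/q\rfloor$. Then $qm=\phi k\le k$ and $n/2\le qN\le n$. Since $t_1=1$ and $qW^2=2k$, the set of pillars shows that
\[
 \opt_k\ \ge\ qm\big(W+\tfrac12\big)\ =\ 2k\big(\sqrt{\phi m/2}+\phi/4\big).
\]
Lemma~\ref{lem:output} gives the claim on average over the pillars, and hence for some fixed choice of pillars.
\end{proof}

\subsection{Proof of Proposition \ref{prop:online}}\label{pf:online}
\begin{proof}
The center's selection rule gives $f(\C)\ge\sigma|\C|$, and $f(x\mid\C)\le\sigma$ for every $x\in\L$. By Lemma~\ref{lem:pool}(a) and \eqref{eq:basic}, each agent satisfies
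\[
 \tmin|\L^j|\le f(\L^j)\le f(\C)+\sigma|\L^j|.
\]
So $|\L|\le Mf(\C)/(\tmin-\sigma)$. Lemma~\ref{lem:pool}(b) and \eqref{eq:basic} now give
\[
 \opt_{|\C|}\ \le\ f(\L)+\tmax|\C|\ \le\ f(\C)+\sigma|\L|+\tmax|\C|
 \ \le\ \left(1+\frac{M\sigma}{\tmin-\sigma}+\frac{\tmax}\sigma\right)f(\C).
\]
For the stated $\sigma$, the two fractions equal $\sqrt{\kappa M}$ and $\kappa+\sqrt{\kappa M}$.
\end{proof}

\section{Memory measured in bits}\label{apx:bits}

Definition~\ref{def:model} counts stored points. We show here that encoding the points does not help. Suppose that each point carries $b$ bits of content, which do not affect $f$ and can be read only when the point arrives. The entire state of an agent between arrivals, including everything it has sent, is a string in $\{0,1\}^\nu$. Shared random bits and access to $f$ are as before. The center receives the final states, is told $f$, and names at most $k$ distinct points together with their contents. Its output $\C$ consists of the points whose contents it names correctly.

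\begin{prop}
In this model, Theorem~\ref{thm:lower} holds with $K\mu/n$ replaced by $\frac1b+\frac{K\nu}{bn}$.
\end{prop}
\begin{proof}
Use the same instance, with independent uniformly random contents. Only the first paragraph of the proof of Lemma~\ref{lem:output} needs to change.

Fix an agent and a phase. Condition on the random bits, and on all contents and pillars outside this agent's phase. Write the positions of the $q$ remaining pillars within their blocks as a vector $Z\in\mathbb Z_N^q$. By Lemma~\ref{lem:hidden}, the agent's state $\Pi$ at the end of the phase is a function of the $qN$ contents of the phase alone. The center's answer is a function of $(\Pi,Z)$. We may regard it as including a guess for the content of each of the $q$ pillars, by filling in missing guesses with a fixed string.

Fix $z\in\mathbb Z_N^q$. As $Z$ runs through the $N$ shifts $z+(c,\dots,c)$ with $c\in\mathbb Z_N$, each point of the phase is a pillar exactly once. This yields one guess for each of the $qN$ contents, and all these guesses are functions of $\Pi$. Let $Y$ be the number of correct guesses. For a fixed string $\pi\in\{0,1\}^\nu$, let $Y_\pi$ be the number that would be correct if the guesses were computed from $\pi$. The contents are independent and uniform, so
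\[
 \E\,2^{bY}\ \le\ \sum_\pi\E\,2^{bY_\pi}\ =\ 2^\nu\,(2-2^{-b})^{qN}\ \le\ 2^{\nu+qN}.
\]
By Jensen's inequality, $\E Y\le(\nu+qN)/b$. Averaging over $z$ and $c$, the expected fraction of the $q$ pillars that belong to $\C$ is at most
\[
 \frac{\nu+qN}{b\,qN}\ \le\ \frac1b+\frac{K\nu}{bn}.
\]
The rest of the proof is unchanged, except that the final averaging fixes the contents as well as the pillars.
\end{proof}

\end{document}
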